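# Uniqueness theorem for quaternionic neural networks with restricted inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniqueness theorem for quaternionic neural networks compares networks on all quaternionic inputs. In applications, however, the inputs are often pure quaternions, such as colors. We ask what survives of the theorem on such input sets, for three-layered networks with the split tanh activation function. For networks without hidden biases, the theorem holds on a connected semialgebraic analytic manifold if and only if the manifold spans the input space. On pure inputs it fails, and we determine three sharp thresholds for these networks. Two inequivalent irreducible networks can agree only if they have at least six hidden neurons in total. A continuum of minimal networks with one I/O map first appears at eight hidden neurons. A generic network can lose one of its neurons only by growing by at least ten. Deciding minimality on pure inputs is coNP-hard. Finally, a normal form restores uniqueness on pure inputs and on all inputs, even with hidden biases.

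**Keywords:** Neural networks, Quaternion, Pure quaternion, Singularity, Uniqueness theorem

## 1. Introduction

Feedforward neural networks over the quaternions were introduced by Nitta and by Arena et al. [1,2]. Quaternionic models of several types have since been applied to color images and to polarimetric land classification [3,4]. The data in these applications are three-dimensional, and they are usually encoded as pure quaternions, that is, quaternions with real part zero.

A uniqueness theorem describes the networks that share an input–output (I/O) map. Sussmann proved one for real-valued networks [5], and it underlies the analysis of singularities and plateaus by Fukumizu and Amari [6]. Nitta treated complex-valued networks [7]. Kobayashi showed that complex-valued networks with hidden biases can be irreducible without being minimal [8]. He later proved the uniqueness theorem for quaternionic networks without hidden biases [9], which is the closest result to ours. For real-valued networks, the theory has been extended to deep architectures [10] and to finitely many generic samples from an open set [11].

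The theorem of [9] assumes that two networks agree on all quaternionic inputs. Color data can never verify this assumption. For a real-valued network, restricting the inputs to a subspace simply gives another real-valued network. For a quaternionic network it does not, because every component of a weight still affects the output while the inputs have lost a dimension. We therefore ask whether a quaternionic network is determined by its values on pure quaternions and, more generally, which input sets support the uniqueness theorem. To our knowledge, neither question has been studied.

We prove the following results for three-layered networks with the split tanh activation function and one output neuron. Except in item 2, the hidden neurons have no biases.

1. The uniqueness theorem holds on a connected semialgebraic analytic manifold exactly when the manifold spans the input space over the reals (Theorem 1). It holds on unit quaternions and fails on pure quaternions.
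2. Every network, with or without biases, has a unique normal form on pure inputs, and likewise on all inputs (Theorem 2). The second case extends [9] to networks with biases.
3. On pure inputs, uniqueness holds for two irreducible networks with at most five hidden neurons in total. With six, there is essentially one counterexample (Theorem 3).
4. A generic network with $n$ hidden neurons is contained in every irreducible network with at most $n+9$ hidden neurons that agrees with it on pure inputs. This is false for $n+10$ (Theorem 4).
5. On pure inputs, an I/O map realizable with seven hidden neurons has finitely many minimal networks. With eight there can be a continuum (Theorem 5). Deciding minimality is coNP-hard (Theorem 6).

Several tools are borrowed. Cancellation between single components of split neurons is the mechanism of [8]. Arrays with zero line sums are the switching components of discrete tomography [12,13]. Inclusion–exclusion over commuting projections is standard [14], and Lemma 2 rests on a classical special case of Ax's theorem [15].

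Section 2 collects two lemmas on real-valued networks, and Section 3 introduces quaternionic networks. Section 4 treats general input sets, and Section 5 treats pure inputs. Section 6 concludes the paper.

## 2. Real-valued neural networks

A three-layered real-valued network computes
$$\mu(x)=c_0+\sum_{a=1}^n c_a\tanh \ell_a(x),\tag{1}$$
where the $\ell_a$ are affine functions on $\mathbf R^d$. Two functions, or two vectors, are *sign-equivalent* if they are equal up to sign.

**Lemma 1** (Sussmann [5]). *Let $\ell_1,\dots,\ell_n$ be non-constant, pairwise non-sign-equivalent affine functions. Then $1,\tanh\ell_1,\dots,\tanh\ell_n$ are linearly independent.*

**Definition 1.** A non-empty set $X\subset\mathbf R^d$ is *admissible* if it is a connected real-analytic submanifold and is semialgebraic.

Affine subspaces, open cubes in them, and products of spheres of positive dimension are admissible.

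**Lemma 2.** *If the function (1) vanishes on an admissible set $X$, then it vanishes on the affine hull $L$ of $X$.*

**Proof.** We may assume $\dim X>0$. On $L$, write
$$\mu\prod_a(1+\exp 2\ell_a)=\sum_\alpha b_\alpha\exp g_\alpha,$$
where the $b_\alpha$ are real and the $g_\alpha$ are affine with non-constant pairwise differences. These differences are also non-constant on $X$. Since $X$ is connected and analytic, their differentials are all non-zero at some point of $X$. Hence they are all non-constant on some analytic semialgebraic arc in $X$.

Along this arc, the $g_\alpha$ belong to the field $K$ of meromorphic germs that are algebraic over $\mathbf R(t)$. This field is closed under differentiation. It suffices to show that the germs $\exp g_\alpha$ are linearly independent over $K$.

Take a shortest relation and divide by its first term. We obtain $1+\sum_\alpha k_\alpha\exp\eta_\alpha=0$, with $0\ne k_\alpha\in K$ and non-constant $\eta_\alpha\in K$. Its derivative is a shorter relation, so each $k_\alpha\exp\eta_\alpha$ is constant. Thus $\exp\eta_\alpha\in K$. Since $K$ has transcendence degree one, $\eta_\alpha$ and $\exp\eta_\alpha$ are algebraically dependent. This contradicts the transcendence of the exponential function. □

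We apply both lemmas componentwise when the coefficients are quaternions.

## 3. Quaternionic neural networks

### 3.1. Quaternions

Let $\mathbf H$ denote the quaternions and $\mathbf P$ the pure quaternions. We put $(e_0,e_1,e_2,e_3)=(1,i,j,k)$ and $Q=\{\pm1,\pm i,\pm j,\pm k\}$.

A vector $w=\sum_r w^re_r\in\mathbf H^m$ is identified with its quadruple of *components* $w^r\in\mathbf R^m$. Here the superscript $r$ is an index, called the *position*. The group $Q$ acts freely on non-zero vectors by left multiplication:
$$\begin{aligned}
iw&=(-w^1,\ w^0,\ -w^3,\ w^2),\\
jw&=(-w^2,\ w^3,\ w^0,\ -w^1),\\
kw&=(-w^3,\ -w^2,\ w^1,\ w^0).
\end{aligned}\tag{2}$$
Thus every $e\ne\pm1$ permutes the positions by a double transposition. Exactly one $e\in Q$ moves a given position to another given position, possibly the same one, with a given sign. An *orbit* always means an orbit of $Q$.

### 3.2. Reducibility and equivalence

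The activation function is $f(z)=\sum_r\tanh(z^r)e_r$. By (2), $f(ez)=ef(z)$ for $e\in Q$. A network with $m$ inputs and $n$ hidden neurons computes
$$\mu(x)=c_0+\sum_{a=1}^n c_af(w_a\cdot x+\theta_a),\qquad w\cdot x=\sum_{b=1}^m w_bx_b,$$
where $w_a\in\mathbf H^m$ and $c_0,c_a,\theta_a\in\mathbf H$. It is *bias-free* if every $\theta_a$ is zero. We put $v_a=(w_a,\theta_a)$. The next two definitions are the quaternionic forms of Sussmann's notions; see [9] for the bias-free case.

**Definition 2.** A network is *irreducible* if $c_a\neq0$ and $w_a\ne0$ for all $a\ge1$, and the $v_a$ lie in distinct orbits.

**Definition 3.** Two networks are *equivalent* if one arises from the other by permuting the hidden neurons and replacing pairs $(c_a,v_a)$ by $(c_a\bar e,ev_a)$ with $e\in Q$.

Equivalent networks have the same I/O map. Any network can be made irreducible, without changing its I/O map, by merging and deleting hidden neurons and adjusting $c_0$.

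**Definition 4.** Two networks *agree on $X$* if their I/O maps coincide on $X$. A bias-free network is *minimal on $X$* if no bias-free network with fewer hidden neurons agrees with it on $X$.

### 3.3. Weight tables

**Definition 5.** A *table* is a finitely supported $\mathbf H$-valued function $T$ of $v=(w,\theta)$ that vanishes when $w=0$ and satisfies
$$T(ev)=T(v)\bar e\qquad(e\in Q).\tag{3}$$
We write $|T|$ for the number of orbits in its support.

An irreducible network defines a table by $T(ev_a)=c_a\bar e$. Its equivalence class is determined by $(c_0,T)$, every such pair occurs, and $n=|T|$. For bias-free networks, we regard $T$ as a function on $\mathbf H^m$.

Tables can be added, and multiplied on the left by quaternions. By (3), a table takes eight different values on each orbit in its support. Two of these values are real multiples of each other only at $v$ and $-v$.

Since $f(z)=\frac12\sum_{e\in Q}\bar e\tanh\operatorname{Re}(ez)$, we have
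$$\mu(x)=c_0+\frac12\sum_v T(v)\tanh\operatorname{Re}(w\cdot x+\theta).\tag{4}$$

## 4. Uniqueness theorem on input sets

### 4.1. Input sets that support the theorem

We begin with an identity. Put $h=1+i+j+k$.

**Proposition 1.** *For every pure quaternion $y$,*
$$\begin{aligned}
\bar hf(hy)-hf(\bar hy)={}&2f((i+j+k)y)+2f((i-j-k)y)\\
&+2f((-i+j-k)y)+2f((-i-j+k)y).
\end{aligned}\tag{5}$$
*The six hidden weights lie in distinct orbits.*

**Proof.** Since $y$ is pure, component $r$ of $wy$ does not depend on $w^r$. Therefore
$$\sum_{s_1,s_2,s_3=\pm1}s_1s_2s_3\,f((t+s_1i+s_2j+s_3k)y)$$
has imaginary part zero and does not depend on the real number $t$.

For $t=0$, this sum is the right side of (5). For $t=1$, the weights with $s_1s_2s_3=1$ are $h,-ih,-jh,-kh$. The others are $\bar h,i\bar h,j\bar h,k\bar h$. Using $f(ez)=ef(z)$, we obtain the left side.

The product of the four components is invariant under (2). It equals $1$ for $h$, $-1$ for $\bar h$, and $0$ for the other weights. The orbit of each of those four weights contains only two pure quaternions, the weight and its negative. Hence the six orbits are distinct. □

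**Theorem 1.** *Let $X\subset\mathbf H^m$ be admissible.*

1. *If $X$ spans $\mathbf H^m$ over $\mathbf R$, then irreducible bias-free networks that agree on $X$ are equivalent.*
2. *Otherwise, there are two inequivalent irreducible bias-free networks, with three hidden neurons each, that agree on $X$.*

**Proof.** Suppose that $X$ spans, and let $Z$ be the difference of the two tables. By Lemma 2, the networks agree on the affine hull $L$ of $X$. Distinct vectors $w$ give distinct functions $\operatorname{Re}(w\cdot x)$ on $L$. Since $L$ has codimension at most one, the vectors that give constant functions form a real subspace $D$ of dimension at most one.

By (4) and Lemma 1, $Z$ vanishes outside $D$. If $0\ne w\in D$, then $iw\notin D$, so $Z(w)=0$ by (3). Hence $Z=0$, and the constants $c_0$ are equal.

If $X$ does not span, there is $\nu\ne0$ such that $\nu\cdot x$ is pure for all $x\in X$. Substitute $y=\nu\cdot x$ in (5), and move one term from the right side to the left. □

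In particular, the uniqueness theorem holds when every input is a unit quaternion. A network with biases is a bias-free network on $\mathbf H^m\times\{1\}$, and this set does not span. Thus biases and pure inputs destroy uniqueness for the same reason, and they can be treated together.

### 4.2. Normal forms

Let $V=V_1\times\dots\times V_m$, where each $V_b$ is the real span of a subset of $\{1,i,j,k\}$. The main examples are $\mathbf H^m$ and $\mathbf P^m$.

**Definition 6.** A network is *$V$-normal* if $w_a\in V$ and $\theta_a\in\mathbf R$ for all $a$.

**Theorem 2.** *Every network with $n$ hidden neurons agrees on $V$ with an irreducible $V$-normal network with at most $15n$ hidden neurons. This network is unique up to equivalence. It is bias-free if the original network is bias-free.*

**Proof.** Put $W=V\times\mathbf R$, and let $\pi_r$ be the orthogonal projection onto $e_rW$. These are coordinate projections, so they commute. For $J\subset\{0,1,2,3\}$, put $\pi_J=\prod_{r\in J}\pi_r$. Write $f_v(x)=f(w\cdot x+\theta)$.

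For $x\in V$, the value $\operatorname{Re}(w\cdot x+\theta)$ depends only on $\pi_0v$. Hence component $r$ of $f_v(x)$ depends only on $\pi_rv$. Pairing $J$ with $J\cup\{r\}$ in component $r$, we obtain
$$\sum_J(-1)^{|J|}f_{\pi_Jv}(x)=0\qquad(x\in V).\tag{6}$$
If $J\ne\emptyset$, the orbit of $\pi_Jv$ meets $W$. Thus (6) replaces each hidden neuron by 15 normal ones, and it creates no biases. Merging and deleting neurons proves existence.

Now suppose that two irreducible $V$-normal networks agree on $V$ and that the difference $Z$ of their tables is non-zero. Choose a point $v$ of largest Euclidean norm in the support of $Z$. Every orbit in the support meets $W$, so we may take $v\in W$. Any other point with projection $v$ onto $W$ has a larger norm and lies outside the support.

Distinct points of $W$ give distinct affine functions on $V$. Hence, after sign-equivalent terms of (4) are collected, the non-constant function $\tanh\operatorname{Re}(w\cdot x+\theta)$ has coefficient $Z(v)\neq0$. This contradicts Lemma 1. Thus $Z=0$, and the constants are equal. □

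Two networks therefore agree on $V$ exactly when their normal forms are equivalent. For $V=\mathbf H^m$ and no biases, this is the theorem of [9]. For $V=\mathbf H^m$ with biases, (6) reads
$$f(z+\theta)=\sum_r f(z+\theta^re_r)-3f(z).$$
So this one identity accounts for all further coincidences between I/O maps. For $V=\mathbf P^m$, uniqueness is restored by requiring pure hidden weights and real biases.

A normal form need not be minimal. The next section compares arbitrary bias-free networks on pure inputs.

## 5. Pure quaternion inputs

In this section all networks are bias-free, and agreement and minimality refer to $\mathbf P^m$. By Lemma 2, nothing changes if $\mathbf P^m$ is replaced by an open color cube or by the set of inputs whose entries are pure unit quaternions.

### 5.1. Null tables

An *array* is a finitely supported $\mathbf H$-valued function on a product of $d$ sets. A *line* is obtained by fixing all coordinates but one. An array is *null* if its sum along every line is zero.

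Fixing some coordinates of a null array gives a null array, called a *slice*. If $w$ and $w'$ differ in every coordinate, the *box* with opposite corners $w,w'$ is a non-zero multiple of $\prod_r(\delta_{w^r}-\delta_{w'^r})$. It is null.

**Lemma 3.** *Let $Z$ be a null array with $Z(w)\ne0$, and put $J(z)=\{r:z^r=w^r\}$. For every set $J$ of coordinates,*
$$\sum_{J(z)=J}Z(z)=(-1)^{d-|J|}Z(w).\tag{7}$$
*Hence the support has at least $2^d$ points. If it has exactly $2^d$ points, all non-zero values are $\pm Z(w)$.*

**Proof.** If $r\in J$, the points with $J(z)=J$ or $J(z)=J\setminus\{r\}$ form a union of lines. So the two corresponding sums are opposite. Induction from the full set gives (7). □

A table is an array on $(\mathbf R^m)^4$. For $p\in(\mathbf R^m)^3$, put $\rho_T(p)=\sum_tT(t,p)$.

**Proposition 2.** *Two irreducible networks agree if and only if they have the same $c_0$ and $\rho_T=\rho_{T'}$. The second condition holds if and only if $T-T'$ is null.*

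**Proof.** For pure $x$, (4) becomes
$$\mu(x)=c_0-\frac12\sum_p\rho_T(p)\tanh\langle p,(x^1,x^2,x^3)\rangle .$$
The function $\rho_T$ is odd, so Lemma 1 gives the first statement. By (2) and (3), every line sum of $T$ is a value of $\rho_T$ up to a factor in $Q$. This gives the second. □

For any array $S$ on $(\mathbf R^m)^4$, the network $\sum_wS(w)f(w\cdot x)$ has the table $z\mapsto\sum_eS(\bar ez)\bar e$. We call it the *symmetrization* of $S$. It is null if $S$ is null.

For $u\in\mathbf R^m$, we call $[u]=\{u,-u\}$ a *symbol*. The multiset of the four symbols of a vector depends only on its orbit.

**Lemma 4.** *Let $Z$ be a null table and $u\ne0$. Choose one vector from each orbit in the support. The number of their components with symbol $[u]$ equals the number of support points with $z^0=u$. It is either zero or at least eight.*

**Proof.** Each such component is moved to position $0$, with value $u$, by exactly one $e\in Q$. Now apply Lemma 3 to the slice $z^0=u$. □

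### 5.2. Networks with few hidden neurons

**Lemma 5.** *A non-zero null table $Z$ satisfies $|Z|\ge6$. Equality holds only for left multiples of the table of the identity (5), with $y=u\cdot x$ and $0\neq u\in\mathbf R^m$.*

**Proof.** A *cell* is the set of vectors with four prescribed symbols in the four positions. For $u\ne0$, let $F_u(\alpha,\beta,\gamma)$ be the sum of $Z(z)$ over the points with $z^0=u$ and with symbols $\alpha,\beta,\gamma$ in positions $1,2,3$. This is a null array on triples of symbols.

*Case 1: some $F=F_u$ is non-zero.* We show that $|Z|\ge7$.

Put $o=[u]$, and let $G$ be the restriction of $F$ to the triples that avoid $o$. Let $G_r$ be the sum of $G$ over coordinate $r$. Let $g_r$ be its sum over the other two coordinates, and let $g$ be its total sum. Since $F$ is null, it is given by

- $-G_r$ on the triples with $o$ in coordinate $r$ only;
- $g_r$ on the triples with $o$ in all coordinates except $r$;
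- $-g$ at $(o,o,o)$.

In particular, $G\ne0$.

Each triple in the support of $F$ gives a support point of $Z$ in the cell $(o,\alpha,\beta,\gamma)$. Two different cells meet a common orbit only if they differ by a double transposition. Therefore
$$|Z|\ge p+\kappa_1+\kappa_2+\kappa_3+\lambda+\varepsilon.\tag{8}$$
Here $p$ is the size of the support of $G$, and $\kappa_r$ counts the support points of $G_r$ as unordered pairs. The number $\lambda$ counts the symbols at which some $g_r$ is non-zero. Finally, $\varepsilon=1$ if $g\ne0$, and $\varepsilon=0$ otherwise. We distinguish three possibilities.

(a) Suppose $g\ne0$. Then all $G_r$ and $g_r$ are non-zero, so (8) gives $|Z|\ge p+\lambda+4$. This suffices unless $p=\lambda=1$. In that case $G$ is supported at one triple $(\alpha,\alpha,\alpha)$, and
$$F(\alpha,o,o)=F(o,\alpha,o)=F(o,o,\alpha)=g.$$
A single orbit with symbols $o,o,o,\alpha$ contributes exactly one point to each of these three sums, with three different values. Hence at least two orbits have these symbols. Since (8) counted only one, $|Z|\ge7$.

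(b) Suppose $g=0$ and, say, $g_3\ne0$. Then $p\ge2$, $\lambda\ge2$ and $\kappa_1,\kappa_2\ge1$. This suffices if $p\ge3$. If $p=2$, the two points of $G$ differ in the third coordinate. If they also differ elsewhere, then $\kappa_3\ge1$. Otherwise $\kappa_1=2$. Both possibilities give $|Z|\ge7$.

(c) Suppose that all $g_r$ vanish, so that each $G_r$ is null. If all $G_r$ vanish, then $G$ is null and $p\ge8$. Otherwise some $G_r$ is non-zero, and $p\ge4$. The support of this $G_r$ contains points $(\alpha,\beta)$ and $(\alpha,\beta')$ with $\beta\ne\beta'$, and we may assume $\beta\ne\alpha$. It also contains a point $(\alpha',\beta)$ with $\alpha'\ne\alpha$. Hence $\kappa_r\ge3$ and $|Z|\ge7$.

*Case 2: all $F_u$ vanish.* Fix an odd function $\operatorname{sgn}:\mathbf R^m\to\{0,\pm1\}$ that vanishes only at $0$, and put $s_r=\operatorname{sgn}z^r$.

On a cell $C$, the table $Z$ is an odd function of the non-zero signs. By the assumption and (3), $\sum_{z\in C}s_rZ(z)=0$ for every $r$. So the expansion of $Z$ in products of signs has only terms of degree three:
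$$Z=\sum_r b_r(C)\prod_{t\ne r}s_t\qquad\text{on }C.$$
We put $b_r(C)=0$ if the corresponding product vanishes on $C$. Summing $Z\prod_{t\ne r}s_t$ along the lines in direction $r$ gives the following property.

(∗) If $b_r(C)\ne0$, then $b_r(C')\ne0$ for some cell $C'$ that differs from $C$ exactly in position $r$.

Let $C$ meet the support. It has at most one zero symbol. If it has one, all its eight points lie in the support. If it has none, then $Z=s_0s_1s_2s_3\sum_rb_rs_r$. Choose $r$ with $b_r\ne0$. Of two points that differ only in $s_r$, at most one is a zero of $Z$. So $C$ has at least eight support points. If it has exactly eight, all non-zero values are $\pm2b_r$, and at least two coefficients are non-zero.

Call $C$ *balanced* if each symbol occurs in it an even number of times, or equivalently if a double transposition fixes it. If $C$ is not balanced, an orbit meets it in at most two points. Hence $C$ meets at least four orbits of the support.

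If $C$ is balanced, it has no zero symbol. It contains support points $z$ and $ez$ with $e\ne\pm1$, whose values are not real multiples of each other. So it has more than eight support points. An orbit that meets $C$ does so in eight points if $C$ has one symbol, and in four points if it has two. Thus $C$ meets at least two or three orbits of the support, respectively.

Now take $C$ and $C'$ as in (∗). Their multisets of symbols differ, so no orbit meets both. They cannot both be balanced. Hence $|Z|\ge2+4=6$.

Suppose that equality holds. Then one cell is $(o,o,o,o)$ with $o=[u]$. The other has symbols $\alpha,o,o,o$ and exactly eight support points, and there are no further orbits. If $\alpha\ne[0]$, the second cell has a non-zero coefficient $b_t$ at a position holding $o$. By (∗), the support then meets a cell with exactly two symbols $o$, a contradiction. So $\alpha=[0]$, and the six orbits are those of (5) with $y=u\cdot x$.

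Subtract a left multiple of the table of (5) so as to remove one orbit. The remaining null table has at most five orbits, so it is zero. □

**Theorem 3.** *Let two irreducible bias-free networks with $n$ and $n'$ hidden neurons agree on $\mathbf P^m$. If $n+n'\le5$, they are equivalent. If $n+n'=6$ and they are not equivalent, they arise from (5), up to equivalence and a common constant $c_0$. More precisely, one puts $y=u\cdot x$ with $0\ne u\in\mathbf R^m$, multiplies on the left by a non-zero quaternion, and distributes the six terms over the two sides.*

**Proof.** The table $T-T'$ is null and has at most $n+n'$ orbits. Apply Lemma 5. In the second case, the supports of $T$ and $T'$ are necessarily disjoint. □

Consequently, an irreducible network with at most three hidden neurons is minimal, while the right side of (5) is irreducible and not minimal. A minimal network with at most two hidden neurons is unique up to equivalence. The two networks of Theorem 1(2), for $X=\mathbf P^m$, are minimal and inequivalent.

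### 5.3. Generic networks

**Definition 7.** A network is *separated* if all $c_a$ with $a\geq1$ are non-zero and the $4n$ components $w_a^r$ are non-zero and pairwise non-sign-equivalent.

Separated networks are irreducible. They form an open set of full measure in the parameter space.

**Lemma 6.** *Let $Z$ be a null table with $Z(w)\ne0$, where $w$ has four distinct non-zero symbols. Then $|Z|\ge12$.*

**Proof.** We normalize $Z(w)=1$ and use $J(z)$ as in Lemma 3. Each component of a vector $z$ is matched with a component of $w$ by at most one of the vectors $ez$. Hence the sum of $|J(z)|$ over an orbit is at most four.

A double transposition maps a two-element set of positions to itself or to its complement. So if an orbit has two points with $|J(z)|=2$, their sets $J(z)$ are equal or complementary.

By (7), every set $J$ occurs as $J(z)$ in the support. The point $w$ needs one orbit, and the three-element sets need four more. None of these orbits contains a point with $|J(z)|=2$.

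Consider one of the three pairs $\{J,J^c\}$ of complementary two-element sets. If only one orbit served this pair, it would contain exactly one point for $J$ and one for $J^c$. By (7), both values would be $1$, which is impossible on one orbit. So each pair needs two orbits, and $|Z|\ge1+4+6=11$.

Suppose $|Z|=11$. For each $r$, exactly one support point differs from $w$ in position $r$ only. Let $w'^r$ be its component in that position; its value is $-1$. Let $B$ be the box with opposite corners $w,w'$ and $B(w)=1$. Then $Z-B$ is null and vanishes wherever $|J(z)|\ge3$.

Let $|J|=2$. The two orbits for $\{J,J^c\}$ contain at most four points with $|J(z)|=2$, and at least one of them belongs to $J^c$. So at most three support points of $Z$ have $J(z)=J$.

Consider the slice of $Z-B$ in which $z^r=w^r$ for $r\in J$. It is supported on these points and on one corner of $B$. Suppose that it is non-zero. By Lemma 3, there are exactly three such points, the corner is not among them, and their values are $\pm1$. Two of the three lie in one orbit, so they are $z$ and $-z$. This is impossible, because both agree with $w$ on $J$.

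Hence $Z=B$ wherever $|J(z)|\ge2$, and the eleven corners with $|J(z)|\ge2$ represent the eleven orbits. In position $r$, seven of these corners have $w^r$ and four have $w'^r$. The symbol $[w^r]$ therefore occurs $7+4m_r$ times, where $m_r$ is the number of positions $t$ with $[w'^t]=[w^r]$.

Lemma 4 gives $m_r\ge1$ for all $r$. Since $\sum_rm_r\le4$, every $m_r$ equals one. Thus the slice $z^0=w^0$ of $Z$ has eleven support points. Seven of them cancel in $Z-B$, and $B$ has only one more corner in this slice. So this slice of $Z-B$ has between three and five support points, contrary to Lemma 3. □

**Theorem 4.** *Let $N$ be a separated bias-free network with $n\ge1$ hidden neurons. Let $N'$ be an irreducible bias-free network with $n'$ hidden neurons that agrees with $N$ on $\mathbf P^m$.*

1. *If $n'\le n+5$, then $N'$ is equivalent to $N$.*
2. *If $n'\le n+9$, then, up to equivalence, $N'$ contains every hidden neuron of $N$ with the same output weight.*

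*For every such $N$, the first conclusion fails for some $N'$ with $n'=n+6$, and the second fails for some $N'$ with $n'=n+10$.*

**Proof.** Put $Z=T'-T$, and let $s$ be the number of orbits common to the supports of $T$ and $Z$. Then
$$n'\ge(n-s)+(|Z|-s).$$
These $s$ orbits contain $4s$ distinct non-zero symbols, so Lemma 4 gives $4|Z|\ge32s$. If $s\ge2$, it follows that $n'\ge n+6s\ge n+12$. If $s=1$, Lemma 6 gives $n'\ge n+10$.

Hence $n'\le n+9$ forces $s=0$, which proves the second statement. In that case $n'=n+|Z|$, and Lemma 5 proves the first.

To obtain $n'=n+6$, add the table of (5), with a symbol $[u]$ that does not occur in $N$.

To obtain $n'=n+10$, let $w$ be a hidden weight of $N$. Take the box with opposite corners $w$ and $(-w^0,-w^1,-w^2,0)$ and with value $T(w)$ at $w$. Let $Z$ be its symmetrization. The eight corners with last component $w^3$ lie in distinct orbits. The other eight form four pairs $\pm z$ with opposite values, and they give four more orbits with non-zero values. Thus $T-Z$ loses the orbit of $w$ and gains eleven new ones. □

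### 5.4. Singularities and minimality

On $\mathbf H^m$, the parameters of a minimal bias-free network cannot be moved continuously without changing its I/O map. On pure inputs they can, but only from eight hidden neurons on.

**Theorem 5.** *If a bias-free network has at most seven hidden neurons, only finitely many minimal bias-free networks agree with it on $\mathbf P^m$. For every $m$, there is an $m$-parameter family of pairwise inequivalent minimal bias-free networks with eight hidden neurons that agree on $\mathbf P^m$.*

**Proof.** Let $T$ be the table of a minimal network. Suppose that a non-zero symbol $[u]$ occurs in the support of $T$ but not in that of $\rho_T$. We show that $|T|\ge8$. By (2) and (3), $T$ sums to zero along every line on which a fixed component has symbol $[u]$.

For $t\in\mathbf R^m$, let $\Phi_t$ replace every component $\pm u$ of a vector by $\pm t$. This map commutes with $Q$. Pushing $T$ forward by $\Phi_t$ gives a table with the same $\rho_T$. By minimality, $\Phi_t$ neither identifies two orbits of the support nor sends one to zero.

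Suppose that $[u]$ occurs twice in a support point $w$. We may assume $w^0=u$ and $w^r=\pm u$ for some $r\ge1$. The line through $w$ in direction $r$ contains another support point $z$. There are two cases.

- If $[z^r]\ne[u]$, then $w$ and $z$ lie in different orbits, and a suitable $\Phi_t$ identifies them.
- If $z^r=-w^r$, then $\Phi_0w=\Phi_0z$. Either the two orbits are different, or $z=ew$ with $e\ne1$, which forces $\Phi_0w=0$.

Both cases contradict minimality. Hence $[u]$ occurs at most once in each support point, and the support points with $z^0=u$ lie in distinct orbits. This slice is null and non-zero, so $|T|\ge8$.

Consequently, if $|T|\le7$, the function $\rho_T$ leaves only finitely many possible supports. Each support carries at most one minimal table with this $\rho_T$. Otherwise, subtracting a left multiple of the difference of two such tables would remove an orbit. Each table corresponds to finitely many irreducible networks, and the first statement follows.

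For the second statement, choose six vectors $u_r^{\pm}\in\mathbf R^m$, $r=1,2,3$, with distinct non-zero symbols. For $t\in\mathbf R^m$, put
$$\mu_t(x)=\sum_{s_1,s_2,s_3=\pm1}s_1s_2s_3\,f\big((t+u_1^{s_1}i+u_2^{s_2}j+u_3^{s_3}k)\cdot x\big).$$
The tables of two members differ by the symmetrization of a box, so all members agree.

Let $p$ be one of the eight triples $(u_1^{s_1},u_2^{s_2},u_3^{s_3})$. By (2), for any $t'$ and any $e\ne1$, the last three components of $e(t',p)$ do not form such a triple. It follows that $\rho_T(p)=\pm1$ and that different $t$ give inequivalent networks. Any table with the same $\rho_T$ has a support point $(t',p)$ for each of the eight triples. These points lie in distinct orbits, so every $\mu_t$ is minimal. □

On $\mathbf H^m$, a bias-free network is minimal exactly when it is irreducible. On pure inputs, no polynomial-time criterion exists unless P = NP.

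**Theorem 6.** *Deciding whether an irreducible bias-free network is minimal on pure inputs is coNP-hard, even for $m=1$ and weights with integer components.*

**Proof.** We reduce the NP-complete problem Partition [16] to non-minimality. Let $d_1,\dots,d_q$ be positive integers with sum $2D$. The question is whether some of them sum to $D$. We may assume that no initial segment does.

Let $M$ be a matrix with rows $1,\dots,q$, columns $q+1,q+2$, row sums $d_a$ and column sums $D,D$. By filling the first column in order and splitting one row, we choose $M$ with exactly $q+1$ non-zero entries. Let $T$ be the symmetrization of
$$M\otimes(\delta_{q+3}-\delta_{q+4})\otimes(\delta_{q+5}-\delta_{q+6}).\tag{9}$$
All support points of (9) have positive components, so they lie in distinct orbits. Thus $|T|=4(q+1)$.

If a partition exists, there is a matrix with the same row and column sums and only $q$ non-zero entries. Using it in (9) changes the array by a null array. So the network is not minimal.

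Conversely, let $T'-T$ be null with $|T'|<4(q+1)$. Consider the four slices with $z^2\in\{q+3,q+4\}$ and $z^3\in\{q+5,q+6\}$. By (2), each such slice of $T$ is $\pm M$. The corresponding slice of $T'$ has the same row and column sums.

Call a support point of $T'$ in these slices *relevant* if $z^0\in\{1,\dots,q\}$ or $z^1\in\{q+1,q+2\}$. Let $z$ be relevant. For $e=-1,\pm i$, one of the last two components of $ez$ is negative. For $e=\pm j,\pm k$, one of them has absolute value at most $q+2$. Hence the relevant points lie in distinct orbits, and some slice has at most $q$ of them.

Each of the rows $1,\dots,q$ of this slice has a non-zero sum. So each contains exactly one support point, and the columns $q+1,q+2$ contain no other support points. The sum of column $q+1$ now expresses $D$ as a sum of some of the $d_a$. □

## 6. Conclusions

For bias-free quaternionic networks, the uniqueness theorem holds on an admissible input set exactly when that set spans the input space. Pure quaternions do not span, and the theorem fails on them. The first counterexample has six hidden neurons in total, and the first continuum of minimal networks has eight. Replacing a neuron of a separated network enlarges the network by at least ten. Normal forms decide whether two networks agree on pure inputs, with or without biases, although minimality is coNP-hard to decide.

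All our results assume that the four components of the output are observed. If only the imaginary part is observed, the situation is different. The right side of (5) is real, so the single neurons $\bar hf(hy)$ and $hf(\bar hy)$ are already indistinguishable. The corresponding theory for that case, and for rotation-type neurons [3], remains to be developed.
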